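# On the cost of time stepping for American options with time-independent data: nearly linear work on tensor grids of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** An implicit discretization of an American option with $N$ space nodes and $M$ time steps gives $M$ linear complementarity problems of size $N$. Solving them one after another, by a penalty method or otherwise, takes at least $NM$ operations. We show that the factor $M$ can be replaced by a polylogarithmic one. We assume time-independent data and a local, monotone, uniformly elliptic scheme on a tensor grid of fixed dimension, and we count exact arithmetic operations. A deterministic algorithm then solves all $M$ problems to accuracy $\epsilon$ in work $N$ times a power of $\log(M/(h\epsilon))$, where $h$ is the smallest mesh width. Afterwards it returns the price at any node and time step in polylogarithmic work. The payoff is arbitrary, and no regularity of the exercise region is assumed. We also show that such a bound for arbitrary sparse M-matrices would give an almost linear time algorithm for counting triangles in graphs.

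**Keywords** American option pricing · Linear complementarity problem · Lower-solution · Hierarchical low-rank approximation · Computational complexity

**Mathematics Subject Classification** 90C33 · 65M06 · 65Y20 · 91G60

## 1 Introduction

Let the time to maturity be scaled to $[0,1]$ and divided into $M$ equal steps. After discretization in space, the implicit scheme for an American option asks for vectors $V^1,\dots,V^M\in\mathbb R^N$ such that

$$V^0=g,\qquad \min\{V^m-g,\; M(V^m-V^{m-1})+EV^m-f\}=0. \tag{1.1}$$

Here $g$ is the payoff and $f$ contains the boundary data. The matrix $E=(e_{ij})$ has non-positive off-diagonal entries and nonnegative row sums. Thus $A=I+E/M$ is an M-matrix and each step has a unique solution. The power penalty method [20] replaces (1.1) by

$$V_\lambda^0=g,\qquad M(V_\lambda^m-V_\lambda^{m-1})+EV_\lambda^m-\lambda[g-V_\lambda^m]_+^{1/k}=f. \tag{1.2}$$

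Sun, Liu and Yang [18] compared the solutions of these equations by means of lower-solutions, and solved each step by a monotone Jacobi iteration. Their motivation was the expense of a large nonlinear system at every time step.

Much work has gone into making one step cheap. Examples are the Brennan–Schwartz algorithm [9], multigrid [8] and penalty iteration [13]. A single problem with a graph Laplacian can be solved in nearly linear time [11]. For the put in one dimension, policy iteration needs $O(N(M+N))$ operations in total, because each node leaves the exercise region only once [17]. However efficient the solver, a method that forms all the vectors $V^m$ uses at least $NM$ operations.

The closest result below this barrier is due to Ahmad, Browne, Chowdhury, Das, Huang and Zhu [2]. For $N$ of order $M$, they evaluate binomial, trinomial and explicit difference schemes for the standard call or put in $O(M\log^2M)$ operations. They use the fast Fourier transform, and need one space dimension, constant coefficients and a single exercise boundary. We know of no comparable bound for several assets, variable coefficients or general payoffs.

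In this paper we obtain one. Suppose that $E,f,g$ do not depend on time, and that $E$ is a local, uniformly elliptic scheme on a tensor grid in $d$ dimensions, in the sense of assumptions (A1)–(A3) of Sect. 2 with constant $\Lambda$. Let $h$ be the smallest mesh width. Theorem 4.1 shows that all the steps of (1.1) can be solved, with maximum-norm error $\epsilon\|f-Eg\|_\infty$, in

$$N\Big(\Lambda\log_2\frac{\Lambda M}{h\epsilon}\Big)^{c(d)} \tag{1.3}$$

arithmetic operations. The output is a compressed representation from which each entry $V_i^m$ is read in polylogarithmic work. The payoff alone consists of $N$ numbers, so (1.3) is optimal up to its second factor. For a fixed number of assets and $n$ nodes per axis, the work falls from $n^dM$ to $n^d$ times logarithms. The result concerns complexity only: the exponent $c(d)$ is large, and we report no computations.

The proof has two parts. First, we increase a lower-solution by releasing one node at a time from the exercise region, as in Chandrasekaran's method [10], but for all future steps at once. All changes are nonnegative, so the next node to release can be detected from a few weighted sums. This use of thresholds is related to kinetic data structures [4] and distributed monitoring [12].

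Second, we maintain the solution of the resulting linear space-time system at polylogarithmic cost per release. The underlying low-rank argument goes back to Bebendorf and Hackbusch [5], and a version for parabolic equations on fixed domains is in [7]. We need it for discrete equations on arbitrary growing domains. Local approximation spaces, nested bases and local updates of hierarchical factorizations appear in [3], [6] and [15], respectively. The reuse of identical space-time blocks comes from Gosper's algorithm for cellular automata [14].

Sect. 2 establishes the monotonicity and low-rank properties. Sect. 3 gives the algorithm, and Sect. 4 gives its implementation and the main theorem. Sect. 5 treats standard option pricing schemes, including that of [18], and then matrices without grid structure.

## 2 Monotonicity and low-rank properties of lower-solutions

For $\nu=1,\dots,d$, let $0=x^\nu_1<\dots<x^\nu_{n_\nu+1}=1$ and $h^\nu_a=x^\nu_{a+1}-x^\nu_a$. Let $h$ be the smallest of these widths. A *node* is a multi-index $i$ with $1\le i_\nu\le n_\nu$. It has position $x_i=(x^1_{i_1},\dots,x^d_{i_d})$ and mass $\mu_i=\prod_\nu h^\nu_{i_\nu}$. A *point* is a pair $(i,m)$ with $1\le m\le M$. Put $\bar e_i=\sum_je_{ij}$ and, for $i\ne j$,

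$$\gamma_{ij}=-\mu_ie_{ij},\qquad \bar\gamma_{ij}=(\gamma_{ij}+\gamma_{ji})/2 .$$

We assume that the following hold for a known integer $\Lambda\ge2$.

**(A1)** Consecutive widths satisfy $h^\nu_{a+1}\le\Lambda h^\nu_a$.

**(A2)** We have $e_{ij}\le0$ for $i\ne j$, $e_{ij}=0$ for $\|i-j\|_\infty>\Lambda$, and $0\le\bar e_i\le\Lambda h^{-2}$.

**(A3)** We have
$$\sum_{j\ne i}\bar\gamma_{ij}|x_i-x_j|^2\le\Lambda\mu_i,\qquad |\gamma_{ij}-\gamma_{ji}|\le\Lambda|x_i-x_j|\,\bar\gamma_{ij}.$$
Moreover, $\bar\gamma_{ij}|x_i-x_j|^2\ge\mu_i/\Lambda$ whenever $j$ is the successor of $i$ along an axis.

Assumption (A3) is a discrete form of uniform ellipticity with bounded measurable coefficients and bounded drift. In Sects. 2–4, constants in $O(\cdot)$ depend only on $d$, and $C$ denotes a quantity bounded by $\Lambda^{O(1)}$.

Write $q=f-Eg$ and $\partial u^m=M(u^m-u^{m-1})$. Then $w_*=V-g$ satisfies

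$$w_*^0=0,\qquad \min\{w_*,\ \partial w_*+Ew_*-q\}=0. \tag{2.1}$$

We may assume that $M$ is a power of 4. Indeed, adding steps up to the next such power and rescaling time multiplies $E$ and $q$ by a factor below 4. Until Theorem 4.1 we also normalize $\|q\|_\infty=1$; the case $q=0$ is trivial.

The first lemma is the standard comparison principle; compare [18, Lemma 2.4]. We call a function $u$ as in its statement a *lower-solution*.

**Lemma 2.1** *Let $u^0\le0\le v^0$ and*
$$\min\{u,\partial u+Eu-q\}\le0\le\min\{v,\partial v+Ev-q\}.$$
*Then $u\le w_*\le v$.*

*Proof* It suffices to show that $u\le v$, since $w_*$ can play either role. Otherwise, take the first step $m$ at which $u-v$ has a positive entry, and a node $i$ where $u^m-v^m$ is largest. Since $u_i^m>v_i^m\ge0$, the hypotheses give $(\partial+E)(u-v)\le0$ at $(i,m)$. But $\partial(u-v)>0$ and $E(u-v)\ge0$ at this point. □

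A *schedule* assigns to each node a release step $t_i\in\{1,\dots,M,\infty\}$. Put $\chi_i^m=1$ if $m\ge t_i$, and $\chi_i^m=0$ otherwise. For functions on the points, taken to be zero at step 0, define

$$Hv=(\partial+E)(\chi v)+(1-\chi)v .$$

Regard $q$ as constant in time, and set

$$z=H^{-1}q,\qquad w=\chi z,\qquad y=(1-\chi)z .$$

Thus $g+w$ is the value of the strategy that exercises exactly where $\chi=0$. We have $\partial w+Ew+y=q$, so $w$ is a lower-solution. Moreover,

$$y_i^m=q_i+\sum_{j\ne i}|e_{ij}|w_j^m\qquad(m<t_i). \tag{2.2}$$

We record some crude bounds. Every principal submatrix of $A$ has a nonnegative inverse of maximum norm at most 1. Solving step by step shows that $H$ is invertible and that $\|H^{-1}\|_\infty\le1+\|E\|_\infty$. Also $\|E\|_\infty\le5\Lambda h^{-2}$, $N\le h^{-d}$ and $\mu_i\ge h^d$. Let $\|\cdot\|$ denote the Euclidean norm and the induced matrix norm. We can therefore fix a number $\kappa\ge9$ with $\kappa=(\Lambda M/h)^{O(1)}$ such that, for every schedule,

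$$NM+1,\quad \|H\|,\quad \|H^{-1}\|,\quad \|z\|,\quad 1/\mu_i\ \ \le\ \kappa. \tag{2.3}$$

To *release $i$ at step $m$* means to change $t_i$ from $\infty$ to $m$. The release is *admissible* if $y_i^m>0$ and $m\ge t_j$ for every finite $t_j$.

**Lemma 2.2** *Start from the schedule $t\equiv\infty$ and perform admissible releases.*

(i) *At all times, $0=w^0\le w^1\le\dots\le w^M$.*

(ii) *A release at step $m$ does not decrease $w$, and leaves $z^1,\dots,z^{m-1}$ unchanged.*

*In particular, for an unreleased node $i$, the number $y_i^m$ is at least $-1$, is nondecreasing in $m$, and does not decrease when another node is released.*

*Proof* The last statement follows from (i), (ii) and (2.2). Initially $w=0$. Assume (i), release $i$ at step $m$, and let $w'$ be the new value. The steps before $m$ are unaffected.

From step $m$ on, the set $Z$ of released nodes is constant. The difference $u=w'-w$ vanishes outside $Z$ and satisfies
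$$A_{ZZ}u_Z^a=u_Z^{a-1}+y_Z^a/M\qquad(a\ge m).$$
The only nonzero entry of $y_Z^a$ is $y_i^a\ge y_i^m>0$. Hence $u\ge0$, which proves (ii).

In particular, $w'^{\,m}\ge w^m\ge w^{m-1}=w'^{\,m-1}$. For $a\ge m$ we have
$$A_{ZZ}(w'^{\,a+1}-w'^{\,a})_Z=(w'^{\,a}-w'^{\,a-1})_Z ,$$
so (i) holds for $w'$ by induction on $a$. □

We next introduce a hierarchy of boxes. Let $s\le1$ be a power of $1/2$. On each space axis, the *cells* of scale $s$ are the nonempty intersections of the node coordinates with the intervals $[as,(a+1)s)$, $a\in\mathbb Z$. In time, they are consecutive blocks of $\max\{1,s^2M\}$ steps. A *cube* $Q$ is a product of $d$ space cells, and a *box* $B$ is the product of a cube and a time cell.

Let $B[n]$ be the union of the boxes of scale $s$ whose cells are at most $n\Lambda$ positions from those of $B$ in every direction. Define $Q[n]$ in the same way. The following facts are immediate.

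- A row of $H$ at a point of $B[n]$ involves only points of $B[n+1]$.
- If $B'\subset B[n]$ is a box of scale $s/2$, then $B'[n']\subset B[n+n']$.
- The cut-off $\zeta_i=[1-\operatorname{dist}(x_i,Q[n])/s]_+$ equals 1 on $Q[n]$, vanishes outside $Q[n+1]$ and has Lipschitz constant $1/s$. The analogous cut-off $\psi$ in time satisfies $|\psi^{m+1}-\psi^m|\le1/(s^2M)$.

Put $\langle u,v\rangle=\sum_i\mu_iu_iv_i$ and $|u|_Z^2=\sum_{i\in Z}\mu_iu_i^2$. We omit $Z$ when it is the whole grid. For a set of points, the sum also runs over the steps. Define $\nabla u\ge0$ by

$$(\nabla u)_i^2=\frac1{2\mu_i}\sum_{j\ne i}\bar\gamma_{ij}(u_i-u_j)^2+\bar e_iu_i^2 .$$

We have the identity

$$\langle Eu,v\rangle=\frac12\sum_{i\ne j}\bar\gamma_{ij}(u_i-u_j)(v_i-v_j)+\sum_i\mu_i\bar e_iu_iv_i+\frac12\sum_{i\ne j}(\gamma_{ij}-\gamma_{ji})(u_i-u_j)v_i .$$

By (A3) and the Cauchy–Schwarz inequality, it gives

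$$|\langle Eu,v\rangle|\le\langle\nabla u,\nabla v+C|v|\rangle,\qquad \langle Eu,u\rangle\ge\tfrac12|\nabla u|^2-C|u|^2 , \tag{2.4}$$

where $|v|$ in the first inequality is taken entrywise. For a cut-off $\zeta$, (A3) also gives

$$(\nabla(\zeta^2u))_i\le(\nabla u)_i+Cs^{-1}|u_i|. \tag{2.5}$$

In the next two lemmas the schedule is arbitrary, $B$ is a box of scale $s$ with cube $Q$, and $u=\chi u$.

**Lemma 2.3** *If $\chi(\partial u+Eu)=0$ on $B[n+2]$, then $|\nabla u|_{B[n]}\le Cs^{-1}|u|_{B[n+3]}$.*

*Proof* Take the cut-off $\zeta$ for $Q[n+1]$ and the cut-off $\psi$ for the time range of $B[n]$. For any vector $v$,

$$\langle Ev,\zeta^2v\rangle-\langle E(\zeta v),\zeta v\rangle=-\frac12\sum_{i\ne j}(\zeta_i-\zeta_j)(\gamma_{ij}\zeta_i-\gamma_{ji}\zeta_j)v_iv_j .$$

By (A3), $|\gamma_{ij}\zeta_i-\gamma_{ji}\zeta_j|\le(s^{-1}+\Lambda)|x_i-x_j|\bar\gamma_{ij}$. The right side is therefore at most $Cs^{-2}|v|^2_{Q[n+3]}$ in absolute value. Since $\nabla(\zeta v)=\nabla v$ on $Q[n]$, (2.4) yields

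$$\langle Ev,\zeta^2v\rangle\ge\tfrac12|\nabla v|^2_{Q[n]}-Cs^{-2}|v|^2_{Q[n+3]} .$$

Summation by parts, with $u^0=0$, gives

$$\sum_m\psi^m\langle\partial u^m,\zeta^2u^m\rangle\ge\frac M2\sum_m\psi^m\big(|\zeta u^m|^2-|\zeta u^{m-1}|^2\big)\ge-\frac1{2s^2}|u|^2_{B[n+2]} .$$

The function $\psi\zeta^2u$ is supported on points where the equation holds. Hence $\sum_m\psi^m\langle\partial u^m+Eu^m,\zeta^2u^m\rangle=0$, and the assertion follows. □

**Lemma 2.4** *Let $\rho\le1$ be a power of $1/2$. Suppose that $\chi(\partial u+Eu)=0$ on $B[n+4]$, and that $u$ has zero $\mu$-weighted mean on every box of scale $\rho s$ in $B[n]$. Then*
$$|u|_{B[n]}\le C\rho\,|u|_{B[n+5]} .$$

*Proof* Let $P_x$ and $P_t$ be the averaging operators over the cubes and time cells of scale $\rho s$. They are commuting orthogonal projections, and $P_tP_xu=0$ on $B[n]$. Thus

$$|u|_{B[n]}\le|u-P_xu|_{B[n]}+|u-P_tu|_{B[n]} . \tag{2.6}$$

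By (A1), a space cell with at least two elements has total width at most $(1+\Lambda)\rho s$. On this cell, the squared oscillation of a function $v$ is at most $\rho s\sum(v_{a+1}-v_a)^2/h_a$, summed over consecutive elements. The variance under a product measure is at most the sum of the mean variances in the separate coordinates. Using the last part of (A3), we get

$$|u-P_xu|_{B[n]}\le C\rho s\,|\nabla u|_{B[n]} .$$

Now let $T$ be a time cell of scale $\rho s$ in the range of $B[n]$, and let $a<b$ be steps in $T$. Take the cut-off $\zeta$ for $Q[n]$. For $a<m\le b$, the function $\phi^m=\zeta^2(u^m-u^a)$ vanishes wherever $\chi^m=0$, because the released set grows with time. Hence $\langle\partial u^m+Eu^m,\phi^m\rangle=0$.

Put $F_m=|\nabla u^m|^2_{Q[n+2]}+s^{-2}|u^m|^2_{Q[n+2]}$. By (2.4) and (2.5),

$$\frac M2\Big(|\zeta(u^m-u^a)|^2-|\zeta(u^{m-1}-u^a)|^2\Big)\le\langle\partial u^m,\phi^m\rangle\le C(F_m+F_a).$$

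Summing over $m$, and then over the pairs $a<b$, gives

$$\sum_{m\in T}|u^m-(P_tu)^m|^2_{Q[n]}=\frac1{\#T}\sum_{a<b}|u^b-u^a|^2_{Q[n]}\le C\,\frac{\#T}{M}\sum_{m\in T}F_m .$$

Either $\#T=1$ and the left side vanishes, or $\#T/M=(\rho s)^2$. So (2.6) is at most $C\rho\,(s|\nabla u|_{B[n+2]}+|u|_{B[n+2]})$, and Lemma 2.3 finishes the proof. □

Let $1_Z$ denote multiplication by the indicator of $Z$, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. The following bound does not depend on the shape of the released set.

**Theorem 2.1** *For every integer $p\ge1$ there is an integer $r\le Cp^{d+1}$ such that, for every schedule and every box $B$,*
$$\sigma_{r+1}\big(1_BH^{-1}(I-1_{B[5p]})\big)\le\kappa^3\,2^{-p}.$$

*Proof* Choose $\rho$, with $1/\rho=\Lambda^{O(1)}$, so that the factor in Lemma 2.4 is at most $1/2$. Given a function $b$, let $v=H^{-1}(I-1_{B[5p]})b$ and $u=\chi v$. Require $u$ to have zero mean on every box of scale $\rho s$ in $B[5p]$. This imposes at most $r=(10p\Lambda+1)^{d+1}\rho^{-d-2}$ linear conditions on $b$.

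Under these conditions, Lemma 2.4 with $n=1,6,\dots,5p-4$ gives $|u|_{B[1]}\le2^{-p}|u|$. By (2.3), $\|1_{B[1]}u\|\le\kappa^{3/2}2^{-p}\|b\|$. On $B$ we have $v=u-Hu$. Hence
$$\|1_Bv\|\le(1+\kappa)\kappa^{3/2}2^{-p}\|b\|\le\kappa^32^{-p}\|b\| ,$$
and the min-max characterization of singular values gives the result. □

## 3 A monotone release method for solving the complementarity problems

Fix $\epsilon\in(0,1)$, and put

$$L=\log_2\frac{\Lambda M}{h\epsilon},\qquad \eta=\frac\epsilon4,\qquad \delta=\frac{\eta}{2N+2}.$$

Let $J=O(L)$ be the least integer with $2^{-J}\le h$ and $4^J\ge M$. Cubes and boxes of scale $2^{l-J}$ have *level* $l$, where $0\le l\le J$. Their *children* are those of level $l-1$ contained in them. A box of level 0 is a single point, and the only box of level $J$ is the whole space-time grid $\Omega$.

In this section we assume that an *evaluator* is available; it is constructed in Sect. 4. It holds a schedule and an implicit approximation $\tilde z$ with $\|\tilde z-z\|_\infty\le\delta$. It supports three operations.

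**(O1)** Release a node at a step not earlier than any previous release.

**(O2)** Return one entry of $\tilde z$.

**(O3)** Keep weights $\omega_i^c$, initially zero, for each of at most $\log_2M+1$ steps $c$. Change one weight, or return $\sum_{i\in Q}\omega_i^c\tilde z_i^c$ for a given cube $Q$. A step may be discarded together with its weights.

After $n$ releases, put $\hat z=\tilde z+(2n+1)\delta$. Suppose that the releases are admissible. For an unreleased node $i$, Lemma 2.2 shows that

$$y_i^m\le\hat z_i^m\le y_i^m+\eta,\qquad \hat z_i^m\ \text{does not decrease at a release}. \tag{3.1}$$

Each unreleased node searches for its release step by bisection. It has a dyadic interval $I_i=(a_i,b_i]\subset(0,2M]$, and it is *pending*, *ready*, or *watched* at the midpoint of $I_i$. A step at which a node has been watched is called a *checkpoint* until it is discarded.

**Algorithm 3.1.**

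Step 1. Set $m=1$. For all $i$, set $t_i=\infty$ and $I_i=(0,2M]$, and make $i$ pending.

Step 2. Treat each pending node $i$ as follows until it is no longer pending. If $I_i$ contains a single step, make $i$ ready. Otherwise let $c$ be the midpoint of $I_i$.
- If $c<m$, replace $I_i$ by its right half.
- If $c\ge m$ and $\hat z_i^c>\eta$, replace $I_i$ by its left half.
- In the remaining case, watch $i$ at $c$.

Step 3. If there is a ready node, release one such node at step $m$. Run Algorithm 3.2 for every checkpoint, make the reported nodes pending, and return to Step 2.

Step 4. Let $c$ be the smallest checkpoint, or $c=M$ if there is none. If $c=M$, stop. Otherwise set $m=c+1$, make the nodes watched at $c$ pending, discard $c$, and return to Step 2.

Algorithm 3.2 must find the watched nodes whose values have become too large, without examining all of them. Fix a checkpoint $c$ and write $\omega_i=\omega_i^c$. To *inspect* a watched node $i$ means the following. If $\hat z_i^c>\eta$, report $i$, stop watching it and set $\omega_i=0$. Otherwise set

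$$\omega_i=1/(2\eta-\hat z_i^c).$$

A node is inspected for the first time when it becomes watched.

At each release, every watched node receives a *charge* equal to $\omega_i$ times the increase of $\hat z_i^c$. By (3.1), charges are nonnegative. Let $\Phi_Q$ be the total charge received so far by the nodes of a cube $Q$. Then $\Phi_Q$ equals $\sum_{i\in Q}\omega_i\hat z_i^c$ plus an offset that changes only when a weight changes.

We store this offset and $\sum_{i\in Q}\omega_i$. When $\omega_i$ changes, we correct both in the $J+1$ cubes containing $i$. Thus $\Phi_Q$ is available from one call of (O3). Each cube also has a mark $\bar\Phi_Q$, initially zero. Cubes that have never contained a nonzero weight are not stored. Put $\theta=1/(J+1)$.

**Algorithm 3.2.**

Step 1. Apply Step 2 to the cube of level $J$.

Step 2. Given $Q$, do nothing if $\Phi_Q-\bar\Phi_Q<\theta$. Otherwise *open* $Q$: set $\bar\Phi_Q=\Phi_Q$, and apply Step 2 to each child of $Q$. If $Q$ has level 0, inspect its node instead.

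**Lemma 3.1** *Suppose that the releases are admissible and that no node is watched twice at $c$. After each run of Algorithm 3.2, every node watched at $c$ satisfies $\hat z_i^c<2\eta$. If $n_c$ nodes are watched at $c$ altogether, then $n$ runs use $O(n+n_cL^4)$ calls of the evaluator.*

*Proof* We claim that after each run

$$\Phi_Q-\bar\Phi_Q<(J+1-l)\theta\qquad\text{for every cube $Q$ of level } l. \tag{3.2}$$

This is clear for $l=J$. Let $Q'$ be a child of $Q$. Just after the last opening of $Q$, or initially, we had $\Phi_{Q'}-\bar\Phi_{Q'}<\theta$. Since then $\bar\Phi_{Q'}$ has not changed. Because charges are nonnegative, $\Phi_{Q'}$ has grown by at most $\Phi_Q-\bar\Phi_Q$. So (3.2) follows by downward induction.

At level 0, (3.2) says that a node has received a charge below 1 since its last inspection. By the choice of $\omega_i$, this means that $\hat z_i^c<2\eta$.

At an inspection that does not report $i$, the slack $2\eta-\hat z_i^c$ lies in $[\eta,2]$. At the next inspection it is at most $1-\theta$ times as large. So each node is inspected at most $2+\theta^{-1}\ln(2/\eta)$ times, and the total number of inspections is $n'=O(n_cL^2)$.

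Call a charge *quiet* if its node is not inspected in the run that follows. The quiet charges of a node between two inspections, or after the last one, sum to less than 1. Hence all quiet charges sum to at most $n'$.

On each level, at most $n'$ openings lead to an inspection. For any other opening of a cube $Q$, all the charges in $Q$ since its previous opening are quiet, and they sum to at least $\theta$. There are thus at most $n'(1+1/\theta)$ openings per level, and $O(n_cL^4)$ in all. Each opening tests at most $2^d$ children, and each run tests the top cube once. □

**Theorem 3.1** *Algorithm 3.1 performs only admissible releases, so its lower-solutions $w$ increase monotonically. It stops after $O(NL^5)$ calls of the evaluator and $NL^{O(1)}$ further operations. Its final schedule satisfies*
$$0\le w_*-w\le2\eta .$$

*Proof* The following properties hold throughout for every unreleased node:

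$$m\in I_i,\qquad\text{and either } b_i=2M\ \text{ or }\ y_i^{b_i}>0 .$$

Step 2 preserves them by (3.1). Step 4 preserves them because the new $m$ exceeds no checkpoint by more than 1. A ready node has $I_i=\{m\}$ and hence $y_i^m>0$. Its release is therefore admissible, and it preserves the properties for the other nodes by Lemma 2.2.

Every watch, unless it lasts to the end, is followed by a halving of $I_i$. So a node is watched at most $\log_2M+1$ times, always at different steps. This also bounds the number of executions of Step 4 by $O(NL)$.

Every checkpoint $c$ satisfies $m\le c\le M$. It is the midpoint of a dyadic interval that contained an earlier or equal value of $m$, and this interval still contains $m$. Hence there are at most $\log_2M+1$ checkpoints at any time, as (O3) requires. There are at most $N$ releases, so the operation count follows from Lemma 3.1.

Finally, let $(i,a)$ be a point with $a<t_i$ in the final schedule. Consider the execution of Step 4 at which $m\le a\le c$. At that moment $i$ is watched at some $c'\ge c$. By Lemmas 2.2 and 3.1,
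$$y_i^a\le y_i^{c'}\le\hat z_i^{c'}<2\eta .$$
Later releases do not change $y_i^a$. Thus the final schedule has $w\ge0$ and $y\le2\eta$. Apply Lemma 2.1 with $u=w$ and $v^a=w^a+2\eta a/M$. □

## 4 The implementation of Algorithm 3.1

We now construct the evaluator. Put

$$\delta_l=\delta\,\kappa^{4(l-J)-2}\qquad(0\le l\le J),$$

and let $p$ be the least integer with $\kappa^32^{-p}\le\delta_0$. Then $p=O(L^2)$.

To each box $B$ we attach a space $U_B$ of functions supported on $B$, with a Euclidean orthonormal basis. At level 0 it contains all such functions. For $B$ of level $l\ge1$, let $X_B$ be the direct sum of the spaces $U_{B'}$ over the boxes $B'\subset B[5p+1]$ of level $l-1$. Give $X_B\times\mathbb R$ the Hilbert norm

$$\|(v,\alpha)\|_B^2=\|v\|^2+\alpha^2+\delta_{l-1}^{-2}\,\big\|1_{B[5p]}(Hv-\alpha q)\big\|^2. \tag{4.1}$$

Orthonormalize the coordinate basis in this norm, in lexicographic order, to obtain vectors $(v_a,\alpha_a)$. Start from $U_B=\{0\}$ and run through these vectors. Adjoin $1_Bv_a$, with a Gram–Schmidt step, whenever its Euclidean distance from the current $U_B$ exceeds

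$$\vartheta=4\kappa\delta_{l-1}.$$

Finally, let $\tilde z$ minimize $\|Hv-q\|$ over $v\in U_\Omega$.

Each level is built from the level below alone. In particular, $\tilde z$ is determined by the current schedule, and errors do not accumulate from one release to the next.

**Lemma 4.1** *For every schedule, $\dim U_B\le Cp^{d+2}$ for all boxes $B$, and $\|\tilde z-z\|\le\delta$.*

*Proof* Let $B$ have level $l\ge1$. Write $P=1_{B[5p]}$, and consider the map $Y(v,\alpha)=1_Bv$ from the norm (4.1) to the Euclidean norm. It has norm at most 1, and

$$Y(v,\alpha)=\alpha\,1_BH^{-1}Pq+1_BH^{-1}P(Hv-\alpha q)+1_BH^{-1}(I-P)Hv .$$

The first term has rank at most one. The second has norm at most $\kappa\delta_{l-1}$. By Theorem 2.1, the third is within $\kappa\delta_0$ of a map of rank at most $r$. Therefore $\sigma_{r+2}(Y)\le\vartheta/2$.

Suppose that $n>r+1$ vectors are adjoined. They span a parallelepiped of volume greater than $\vartheta^n$. They are images of orthonormal vectors, so this volume is at most
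$$\sigma_1(Y)\cdots\sigma_n(Y)\le(\vartheta/2)^{n-r-1}.$$
It follows that $n\le(r+1)\log_2(2/\vartheta)\le(r+1)p$. This proves the first assertion.

Let $z_l$ be the orthogonal projection of $z$ onto the sum of the spaces of level $l$. We show by induction that $\|z-z_l\|\le\delta_l$. This is trivial for $l=0$.

For $B$ of level $l\ge1$, take $v=1_{B[5p+1]}z_{l-1}\in X_B$. On $B[5p]$ we have $Hv-q=H(z_{l-1}-z)$. Thus $\|(v,1)\|_B\le2\kappa$ by (2.3). The expansion of $(v,1)$ in the basis $(v_a,\alpha_a)$ has at most $\kappa$ terms, so the absolute values of its coefficients sum to at most $2\kappa^{3/2}$. Every $1_Bv_a$ is within $\vartheta$ of $U_B$. Hence

$$\operatorname{dist}(1_Bz_{l-1},U_B)\le8\kappa^{5/2}\delta_{l-1}.$$

Summing the squares over at most $\kappa$ boxes gives $\|z-z_l\|\le(1+8\kappa^3)\delta_{l-1}\le\delta_l$. Finally,
$$\|\tilde z-z\|\le\kappa\|H\tilde z-q\|\le\kappa\|H(z_J-z)\|\le\kappa^2\delta_J=\delta .\qquad □$$

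There are at least $NM$ boxes, so we cannot store them all. The next lemma uses the fact that the construction repeats itself in time, except near a release.

**Lemma 4.2** *The evaluator can be initialized at $t\equiv\infty$ in $N(\Lambda L)^{O(1)}$ operations. Each call of (O1)–(O3) takes $(\Lambda L)^{O(1)}$ operations, with the cost of discarding weights charged to their creation.*

*Proof* We first describe what is stored, and then the three operations.

*Records.* The basis functions are never formed on the grid. The *record* of a box $B$ consists of two matrices.

- The matrix $T_B$ expresses the basis of $U_B$ in the bases of the children of $B$. It is absent at level 0.
- The matrix $G_B$ represents the quadratic form $\|1_B(Hv-\alpha q)\|^2$, where $v$ lies in the sum of the spaces $U_{B'}$ over the boxes $B'\subset B[1]$ of the same level as $B$.

At level 0, $G_B$ is read from one row of $H$ and one entry of $q$. At level $l\ge1$, the last term in (4.1) is $\delta_{l-1}^{-2}$ times the sum of the forms $G_{B'}$ over the boxes $B'\subset B[5p]$ of level $l-1$. This gives $T_B$. The form $G_B$ is the sum of the forms of the children of $B$, composed with the matrices $T_{B'}$ for the boxes $B'\subset B[1]$ of level $l$.

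So the record of $B$ is computed from the records of level $l-1$ in $B[5p+2]$. By Lemma 4.1, all the matrices involved have size $(\Lambda L)^{O(1)}$.

*Repetition in time.* Put $n_*=(J+1)(5p+2)$. By induction on the level, the record of $B$ depends on the schedule only through the restriction of $\chi$ to $B[n_*]$. Since $E$ and $q$ do not depend on time, the construction commutes with a shift by one time cell, provided that neither of the two sets $B[n_*]$ is cut off by an end of the time interval.

For a cube $Q$, call a time cell of the same level *critical* if it is at most $\Lambda n_*+1$ positions from one of the following:

- the first cell;
- the last cell;
- a cell containing a release step of a node in $Q[n_*]$.

If a cell is not critical, then $\chi$ is constant in time on the union of $B[n_*]$ and its shift one cell backwards. The record then equals that of the preceding cell.

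For each cube, we store only the records of the critical cells, in a balanced search tree. Any other record is found by a predecessor search. Initially there are $O(\Lambda n_*)$ critical cells for each of at most $N(J+1)$ cubes. Computing their records level by level gives the initialization bound.

*Operation (O1).* Let $i$ be released at step $m$. Only cubes with $i\in Q[n_*]$ are affected, and there are at most $(2\Lambda n_*+1)^d$ of these on each level. For such a cube, the records of cells more than $\Lambda n_*$ positions before the cell of $m$ do not change.

No release step exceeds $m$. Hence every other critical cell is within $\Lambda n_*+1$ positions of the cell of $m$ or of the last cell. So only $O(\Lambda n_*)$ records per affected cube must be inserted or recomputed. We do this from level 0 upwards. We then find the coordinates of $\tilde z$ in $U_\Omega$ by minimizing the form $G_\Omega$ with $\alpha=1$.

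*Operation (O2).* For every box $B$, the function $1_B\tilde z$ belongs to $U_B$. Its coordinates are obtained from those in $U_\Omega$ by applying the matrices $T$ of the ancestors of $B$. At level 0 this gives an entry of $\tilde z$.

*Operation (O3).* Let $c$ be one of the steps carrying weights. For a cube $Q$, let $B$ be the box over $Q$ that contains step $c$. Regard the weights on $Q$ as a function supported on $Q\times\{c\}$. We store the coordinates of its orthogonal projection onto $U_B$, omitting cubes that have never contained a nonzero weight.

These coordinates are computed from those of the children of $Q$ by means of $T_B^T$. Their inner product with the coordinates of $1_B\tilde z$ is the required sum. A change of weight affects $J+1$ cubes. A release affects only the cubes already considered under (O1), for each of at most $\log_2M+1$ steps $c$. In both cases we recompute from level 0 upwards. □

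We can now state the main result. An operation is an exact arithmetic operation, comparison or square root on real numbers, or a memory access.

**Theorem 4.1** *For each dimension $d$ there is a constant $c(d)$ with the following property. Let $E$ satisfy (A1)–(A3), let $f,g\in\mathbb R^N$ be arbitrary, and let $M\ge1$ and $0<\epsilon<1$. Put $L=\log_2(\Lambda M/(h\epsilon))$. In at most*
$$N(\Lambda L)^{c(d)}$$
*operations, a deterministic algorithm computes a schedule and a representation of an array $\tilde V$ such that:*

(i) *$|\tilde V_i^m-V_i^m|\le\epsilon\|f-Eg\|_\infty$ at every node and step, where $V$ solves (1.1);*

(ii) *each entry $\tilde V_i^m$ is returned in at most $(\Lambda L)^{c(d)}$ operations;*

(iii) *the exact value of the exercise strategy given by the schedule lies between $V-\epsilon\|f-Eg\|_\infty$ and $V$.*

*Proof* Under the normalizations of Sect. 2, run Algorithm 3.1 with the evaluator above, and put $\tilde V=g+\chi\tilde z$. Theorem 3.1 and Lemma 4.1 give $0\le w_*-w\le2\eta$ and $\|\chi\tilde z-w_*\|_\infty\le2\eta+\delta\le\epsilon$. Theorem 3.1 and Lemma 4.2 give the operation counts. Undoing the normalizations changes $\Lambda$, $M$ and $\epsilon$ by bounded factors only. □

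**Remark 4.1** (i) The whole price vector $\tilde V^M$ is obtained within the same bound, by $N$ queries. If $h^{-1}$ is polynomial in $N$, then $M$ may be any polynomial in $N$ and $1/\epsilon$ without changing the form of the bound.

(ii) Time independence is used both in Lemma 2.2 and in Lemma 4.2. Time-dependent payoffs or coefficients are not covered, and neither are rounding errors.

## 5 Applications to American option pricing problems

### 5.1 Discretization

We first consider the fitted finite volume scheme of Wang [19], as written in [18, Sect. 5.1]. Let $r>0$, $\sigma>0$ and $T>0$ be the interest rate, volatility and maturity. Divide $[0,S_{\max}]$ into $n\ge3$ equal intervals, so that $N=n-1$. Put $b=r-\sigma^2$ and $\alpha=2b/\sigma^2$. In the normalization (1.1), the matrix $E$ is tridiagonal, with

$$e_{i,i+1}=-\frac{Tb\,(i+\frac12)(i+1)^\alpha}{(i+1)^\alpha-i^\alpha},\qquad e_{i+1,i}=-\frac{Tb\,(i+\frac12)\,i^\alpha}{(i+1)^\alpha-i^\alpha}.$$

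For $b=0$ these expressions are understood as limits. Both entries are negative and of exact order $i^2$, and their ratio is $1+O(1/i)$. The row sums are $T(3r/4+3\sigma^2/8)$ in the first row and $rT$ in the interior rows. The last row sum is positive and $O(n^2)$.

The operator degenerates at $S=0$, so we place the nodes at $x_i=\ln i/\ln n$. The widths $\mu_i=\ln(1+1/i)/\ln n$ decrease and are of order $1/(i\ln n)$. It follows that

$$\bar\gamma_{i,i+1}|x_{i+1}-x_i|^2\asymp\frac{\mu_i}{\ln^2n},\qquad |\gamma_{i,i+1}-\gamma_{i+1,i}|=O(\ln n)\,|x_{i+1}-x_i|\,\bar\gamma_{i,i+1}.$$

Thus (A1)–(A3) hold with $\Lambda=O(\ln^2n)$ and $h\asymp1/(n\ln n)$. The constants depend on $r,\sigma,T$.

Next consider $d$ Black–Scholes assets with a positive definite covariance matrix. Use log-prices on a fixed box, scaled to the unit cube, with a uniform mesh of width $h$ and time-independent Dirichlet data.

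The diffusion matrix can be written as a finite sum $\sum_\xi\beta_\xi\xi\xi^T$, where $\beta_\xi>0$ and the vectors $\xi\in\mathbb Z^d$ include the coordinate vectors; compare [16]. To see this, subtract a small multiple of the identity. What remains is interior to the semidefinite cone, and hence belongs to the dense convex subcone generated by the matrices $\xi\xi^T$.

Discretize the diffusion by
$$h^{-2}\sum_\xi\beta_\xi(2u_i-u_{i+\xi}-u_{i-\xi}),$$
and the drift by upwind differences. The symmetric coefficients $\bar\gamma_{ij}$ are then of order $h^{d-2}$ on the stencil, and $\gamma_{ij}-\gamma_{ji}=O(h^{d-1})$. So (A1)–(A3) hold with $\Lambda$ independent of $h$.

For bounded payoffs and boundary values, $\|f-Eg\|_\infty$ is polynomial in $N$ for both schemes. Theorem 4.1 therefore gives the following.

**Corollary 5.1** *Fix the model parameters and the number of assets, and let the payoff and the time-independent boundary values be bounded by a fixed constant. For either scheme above, all $M$ steps of (1.1) can be solved with absolute error $\epsilon$, in the representation of Theorem 4.1, in $N\log^{O(1)}(2NM/\epsilon)$ operations.*

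**Remark 5.1** Let $u=V_\lambda-g$, where $V_\lambda$ solves (1.2), and put $\beta=(\|[Eg-f]_+\|_\infty/\lambda)^k$. At a negative minimum of $u$ we have $\partial u+Eu\le0$, and hence $u\ge-\beta$ everywhere. Lemma 2.1, applied to $u$ and $u+\beta$, gives $0\le V-V_\lambda\le\beta$. So $\tilde V$ also approximates every power penalized solution, up to the additional penalty error $\beta$.

### 5.2 Matrices without grid structure

The results of [18] for a single step need little more than the M-matrix property. It is natural to ask whether this property also suffices for Theorem 4.1. The following reduction is evidence that it does not.

**Proposition 5.1** *From a graph with $n$ vertices and $e$ edges, one can construct in $O(n+e)$ operations an instance of (1.1) with the following properties. The matrix $E$ has $O(n+e)$ rows and nonzero entries, non-positive off-diagonal entries and nonnegative row sums. The number $M$ and all the data are polynomially bounded in $n$. An approximation of $V^M$ with a suitable absolute error $n^{-O(1)}$ determines the number of triangles in $O(n)$ further operations.*

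*Proof* Take $g=0$, $M=n+3$ and $\Gamma=10^3M^7$. We build a triangular matrix $E$ from three kinds of nodes. The values of all nodes will lie in $[0,M]$.

The *clock* has a zero row and $f=M$. Its value at step $m$ is $m$.

A *fast* node has inputs $u_j$, weights $\beta_j\ge0$ with $\sum_j\beta_j\le1$, and an offset $\beta_0\le0$. Its diagonal entry is $\Gamma M$, its other entries are $-\Gamma M\beta_j$, and $f=\Gamma M\beta_0$. With $\ell^m=\beta_0+\sum_j\beta_ju_j^m$, its value is
$$v^m=\frac{[v^{m-1}+\Gamma\ell^m]_+}{1+\Gamma}.$$
This is within $M/\Gamma$ of $[\ell^m]_+$.

A *slow* node has one input $u$, entries $M/\Gamma$ and $-M/\Gamma$, and $f=0$. It satisfies $\Gamma v^M=\sum_m(1+1/\Gamma)^{m-M-1}u^m$. This is within $M^3/\Gamma$ of $\sum_mu^m$.

Let $G$ be the adjacency matrix of the graph. One layer of fast nodes approximates the functions $[m-j-1]_+$, $1\le j\le n$. Three more layers with weights $G/n$ approximate

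$$P_i(m)=n^{-3}\sum_j(G^3)_{ij}[m-j-1]_+ .$$

For $a\in\{-1,0,1,2\}$, a fifth layer approximates

$$R_{i,a}(m)=\Big[\tfrac12\big(m-i-a-\tfrac12\big)+\frac{P_i(m)}{8M}\Big]_+ .$$

Attach a slow node to each of these. If $V^M$ is known with error $\Gamma^{-2}$, then each sum $\sum_mR_{i,a}(m)$ is known with error at most $7M^3/\Gamma$.

Since $0\le P_i\le M$, the function $R_{i,a}(m)$ is positive exactly when $m>i+a$. Its sum is therefore an explicit number plus $(8M)^{-1}\sum_{m>i+a}P_i(m)$. Differences in $a$ give $P_i(i)$, $P_i(i+1)$ and $P_i(i+2)$, and
$$P_i(i)-2P_i(i+1)+P_i(i+2)=n^{-3}(G^3)_{ii}.$$
The integer $(G^3)_{ii}$ is thus found with error at most $448M^7/\Gamma<1/2$. The number of triangles is $\frac16\sum_i(G^3)_{ii}$. □

Consequently, suppose that an algorithm handled all sparse matrices of this sign pattern in work almost linear in the input size, and polylogarithmic in $M$, the size of the data and the inverse accuracy. It would count triangles in $(n+e)^{1+o(1)}$ operations. On a word RAM, even detecting a triangle in this time is conjectured to be impossible [1].
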